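# Characterizing Multi-Group Equivariant Layers One Group at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Baltaji, Basu, and Varshney (2024) determine the linear layers that are equivariant to independent groups acting on separate inputs: the diagonal blocks are equivariant and the cross blocks are *invariant-symmetric* (IS). Their proof compares dimensions, computed as traces of averaged Kronecker products. We prove the theorem with one $2\times2$ block identity. When only one group acts, the three nontrivial blocks of the equivariance equation are exactly the definitions of equivariance, symmetry, and invariance. Both directions of the theorem follow at once, with no auxiliary lemma. The proof applies to arbitrary groups, arbitrary linear actions, and any number of inputs. It also shows that the corresponding non-linear design contains every additively separable equivariant model.

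## 1 Introduction

A network with several inputs often has to respect a different symmetry on each of them. This restricts how information can pass between its channels. The main characterization theorem of Baltaji et al. (2024, Thm. 2) describes the restriction exactly for linear layers: a map from one channel to another must ignore the group of the sender, and its values must be fixed by the group of the receiver.

Their proof has four steps:

1. Verify that the proposed layers are equivariant.
2. Import a trace formula for the dimension of an equivariant space from Maron et al. (2020).
3. Derive a second trace formula for the IS space.
4. Expand the trace of a projector for the product group, and check that the dimensions agree.

The argument is given for two finite permutation groups, with matching input and output dimensions.

We replace all four steps by one block multiplication. We let one group act while the other stays at the identity. The resulting equations are already the conclusion of the theorem, so there is nothing to count or solve. The proof uses no averaging, traces, tensor products, or irreducible representations, and so needs no finiteness assumptions.

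Earlier work is discussed in §2. The results are stated in §3, and two consequences are given in §4.

## 2 Background and Related Works

Our conventions for group actions are collected in Appendix A.

**Group equivariance and invariance-symmetry.** A function $f$ is *$G$-equivariant* if $f(gx)=gf(x)$, *$G$-invariant* if $f(gx)=f(x)$, and *$G$-symmetric* if $gf(x)=f(x)$, in each case for all $g\in G$ and all $x$. Following Baltaji et al. (2024), it is *$(G,H)$-invariant-symmetric*, or $(G,H)$-IS, if it is $G$-invariant and $H$-symmetric. For a linear map $T$, the three properties read
$$
Tg=gT,\qquad Tg=T,\qquad gT=T.
$$

**Characterizations of equivariant layers.** Maron et al. (2020) use dimension counting to characterize layers on sets of symmetric elements. Navon et al. (2023) show that the cross block between the standard actions of two independent symmetric groups is a multiple of the all-ones matrix. They also prove completeness by counting dimensions. Sverdlov et al. (2025) simplify that analysis using irreducible representations and Schur's lemma, and find related cross terms for wreath products. Ravanbakhsh et al. (2017) treat permutation actions by sharing parameters along orbits.

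**Closest related works.** Both ideas behind our proof are known.

- Equivariance between direct sums can be tested block by block. This classical fact appears in Finzi et al. (2021, §5.1), Navon et al. (2023, Prop. 5.2), and Putterman et al. (2024, App. A).
- Equivariance can be tested on generators (Finzi et al., 2021, §4.2), and in particular on the factors of a product group (Basu et al., 2021).

We do not invoke these results, since the instances we need are visible in the computation. Our contribution is the observation that together they reduce the theorem to its definitions.

The dimension count is the only published proof of this theorem that we know. One can also assemble a short proof from the block principle alone: let both groups act, obtain the mixed equation $Bb=aB$ for a cross block $B$, and show that it is equivalent to the two IS conditions. Our proof is a close relative of that argument, and the saving over it is modest, namely that no equation involving both groups has to be analyzed. The large saving is over the published proof.

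## 3 Method

### 3.1 Problem Formulation

For $i=1,2$, let a group $G_i$ act linearly on vector spaces $\mathcal X_i$ and $\mathcal Y_i$. The groups may be infinite, and the spaces may have any dimension over any common field. The group $G_1\times G_2$ acts on pairs by $(a,b)(x_1,x_2)=(ax_1,bx_2)$. A layer $L:\mathcal X_1\oplus\mathcal X_2\to\mathcal Y_1\oplus\mathcal Y_2$ is *multi-group equivariant* if
$$
L(ax_1,bx_2)=(a,b)\,L(x_1,x_2)\qquad\text{for all }a\in G_1,\ b\in G_2,\ x_i\in\mathcal X_i. \tag{1}
$$
Baltaji et al. (2024, Eq. 2) display this constraint in terms of their proposed layer. For a general weight matrix it is (1), whose solution space is the one counted in their proof.

### 3.2 Characterization of Linear Layers

Every linear layer can be written uniquely as
$$
L(x_1,x_2)=(Ax_1+Bx_2,\ Cx_1+Dx_2) \tag{2}
$$
with $A,B,C,D$ linear.

**Theorem 1.** *The linear layer (2) satisfies (1) if and only if $A$ is $G_1$-equivariant, $D$ is $G_2$-equivariant, $B$ is $(G_2,G_1)$-IS, and $C$ is $(G_1,G_2)$-IS.*

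The proofs are in Appendix B, and Appendix C treats $N$ inputs. In the notation of Baltaji et al. (2024), the blocks are $A=L^{Eq}_{G_1}$, $B=L^{IS}_{G_2,G_1}$, $C=L^{IS}_{G_1,G_2}$, and $D=L^{Eq}_{G_2}$. Thus the "if" direction is their Thm. 1, and the "only if" direction is their Thm. 2.

For finite groups, they implement $A$ and $B$ by averaging unconstrained matrices $W$ and $W'$:
$$
\frac1{|G_1|}\sum_{a\in G_1}a^{-1}Wa,\qquad \frac1{|G_1||G_2|}\sum_{a\in G_1}\sum_{b\in G_2}aW'b,
$$
and likewise for $D$ and $C$. This implementation reaches every solution of (1). Indeed, take $W=A$ and $W'=B$. By Thm. 1, each summand then equals $A$ or $B$, respectively.

### 3.3 Beyond Linear Layers

The model-agnostic design of Baltaji et al. (2024, §3.3) has the *additively separable* form
$$
M(x_1,x_2)=\big(A(x_1)+B(x_2),\ C(x_1)+D(x_2)\big), \tag{3}
$$
where the four functions need not be linear. By moving constants into $A$ and $D$, we can always arrange that $B(0)=0$ and $C(0)=0$. Dimension counting does not apply to these function spaces, but our computation does.

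**Theorem 2.** *Let $A,B,C,D$ be arbitrary functions with $B(0)=0$ and $C(0)=0$. The model (3) is multi-group equivariant if and only if they have the four properties listed in Thm. 1.*

Hence equivariant and IS components produce every separable equivariant model. There are also equivariant models that are not separable. For orthogonal actions on nonzero Euclidean spaces, $(x_1,x_2)\mapsto(\lVert x_2\rVert^2x_1,\ x_2)$ is one.

## 4 Applications

### 4.1 Parameter Counts for Permutation Groups

The IS dimension formula (Baltaji et al., 2024, Lem. 1) is not needed for Thm. 1. It can be recovered without projectors, along with the total parameter count.

**Corollary 1.** *Let $G_i$ be finite and act on $\mathcal X_i=\mathcal Y_i=\mathbb R^{d_i}$ by permutation matrices $P(g)$, with $r_i$ orbits on the coordinates. Each of the two spaces of linear IS maps has dimension*
$$
r_1r_2=\frac1{|G_1||G_2|}\sum_{a\in G_1}\sum_{b\in G_2}\operatorname{Tr}P(a)\operatorname{Tr}P(b).
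$$
*The linear solutions of (1) form a space of dimension $E(G_1)+E(G_2)+2r_1r_2$, where $E(G_i)$ is the dimension of the space of linear $G_i$-equivariant maps on $\mathbb R^{d_i}$.*

### 4.2 Non-Compact Groups

Let $G_1=G_2=(\mathbb R,+)$ act on inputs and outputs in $\mathbb R^2$ by the shears $I+tJ$, where $J=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. This action has no invariant inner product and is not a direct sum of irreducible representations. Thm. 1 still applies. It says that $A$ and $D$ commute with $J$, while $B$ and $C$ are annihilated by $J$ on both sides. The equivariant linear layers are therefore exactly
$$
\begin{pmatrix}\alpha_1I+\beta_1J&\gamma_1J\\ \gamma_2J&\alpha_2I+\beta_2J\end{pmatrix},\qquad \alpha_i,\beta_i,\gamma_i\in\mathbb R.
$$

## 5 Conclusion

Each group constrains only its own block row and block column of the weight matrix. It makes the diagonal block equivariant, the rest of the row symmetric, and the rest of the column invariant. A cross block lies in the column of one group and the row of another, which is why it is invariant-symmetric.

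## A Additional Definitions

A *linear action* of a group $G$ on a vector space $\mathcal X$ is a homomorphism from $G$ to the invertible linear maps of $\mathcal X$. We use the same letter for a group element and for the map by which it acts. For $T:\mathcal X\to\mathcal Y$, the product $Tg$ uses the action on $\mathcal X$, and $gT$ uses the action on $\mathcal Y$. We say that $T$ *commutes with* $g$ if $Tg=gT$. The identity element is $e$, and the identity map is $I$.

## B Proofs

**Proof of Thm. 1.** Since $(a,b)=(a,e)(e,b)$, constraint (1) holds if and only if $L$ commutes with every $(a,e)$ and every $(e,b)$. Now
$$
\begin{pmatrix}A&B\\C&D\end{pmatrix}\begin{pmatrix}a&0\\0&I\end{pmatrix}-\begin{pmatrix}a&0\\0&I\end{pmatrix}\begin{pmatrix}A&B\\C&D\end{pmatrix}
=\begin{pmatrix}Aa-aA&B-aB\\Ca-C&0\end{pmatrix}. \tag{4}
$$
So $L$ commutes with every $(a,e)$ exactly when $A$ is $G_1$-equivariant, $B$ is $G_1$-symmetric, and $C$ is $G_1$-invariant. Exchanging the channels, $L$ commutes with every $(e,b)$ exactly when $D$ is $G_2$-equivariant, $C$ is $G_2$-symmetric, and $B$ is $G_2$-invariant. Together these are the stated conditions. ∎

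**Proof of Thm. 2.** As before, we may test the two groups separately. Because $a$ acts linearly,
$$
M(ax_1,x_2)-(a,e)M(x_1,x_2)=\Big(\big[A(ax_1)-aA(x_1)\big]+\big[B(x_2)-aB(x_2)\big],\ \big[C(ax_1)-C(x_1)\big]\Big).
$$
Suppose this vanishes identically. Then so does the third bracket. The second bracket is zero at $x_2=0$, so the first vanishes identically, and hence so does the second. Conversely, the expression vanishes if all three brackets do.

Thus $M$ commutes with every $(a,e)$ exactly when $A$ is $G_1$-equivariant, $B$ is $G_1$-symmetric, and $C$ is $G_1$-invariant. Exchanging the channels and using $C(0)=0$ gives the conditions for $G_2$. ∎

**Proof of Cor. 1.** The equations $aB=B$ say that rows of $B$ in the same $G_1$-orbit are equal. The equations $Bb=B$ say that columns in the same $G_2$-orbit are equal. So $B$ has one free entry for each pair of orbits, giving dimension $r_1r_2$, and the same holds for $C$. By Thm. 1 the four blocks can be chosen independently, which gives the total dimension.

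For the trace expression we use the usual proof of Burnside's lemma. The trace of $P(g)$ counts the coordinates $p$ fixed by $g$. Therefore
$$
\sum_{g\in G_i}\operatorname{Tr}P(g)=\sum_p\big|\{g\in G_i:gp=p\}\big|=\sum_p\frac{|G_i|}{|G_i\,p|}=|G_i|\,r_i.
$$
Multiplying the cases $i=1$ and $i=2$ gives the formula. ∎

## C General Characterization for $N$ Groups

Let $G_i$ act linearly on $\mathcal X_i$ and $\mathcal Y_i$ for $i=1,\dots,N$. Let $L:\bigoplus_i\mathcal X_i\to\bigoplus_j\mathcal Y_j$ be linear, with blocks $L_{ji}:\mathcal X_i\to\mathcal Y_j$.

**Theorem 3.** *The layer $L$ is equivariant to $G_1\times\dots\times G_N$ if and only if each $L_{ii}$ is $G_i$-equivariant and each $L_{ji}$ with $j\ne i$ is $(G_i,G_j)$-IS.*

**Proof.** The factors generate the product, so we may test them separately. Fix $i$, and apply (4) with channel $i$ as the first channel and the sum of all other channels as the second. Then $L$ commutes with $G_i$ exactly when
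$$
L_{ii}\,g=g\,L_{ii},\qquad g\,L_{ij}=L_{ij},\qquad L_{ji}\,g=L_{ji}\qquad\text{for all }g\in G_i\text{ and }j\ne i.
$$
As $i$ ranges over $1,\dots,N$, these are the stated conditions. ∎
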